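# Robust and Private Learning of Halfspaces under Every $L_p$ Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Kumar, Manurangsi and Nguyen showed that, under $L_2$ perturbations, learning halfspaces both privately and robustly takes more samples than meeting either requirement alone. They asked what happens for other $L_p$ norms. We determine the sample complexity up to polylogarithmic factors for every $p\in[1,\infty]$, for pure and approximate differential privacy, and for proper and improper learners. Two effects appear that have no Euclidean counterpart. For $1<p<2$, improper learners can be polynomially more sample-efficient than proper ones under approximate privacy, and their rate changes form at $p=4/3$. For $p\ge2$, a learner that retains a fraction $\rho$ of the margin pays for only $\rho^pd$ of the $d$ dimensions, so the extra cost fades as $p$ grows.

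## 1 Introduction

This paper concerns two requirements on a classifier. Its training should be differentially private (DP) [DMNS06], and its predictions should withstand small perturbations of the input.

Ghazi et al. [GKMN21] studied the two together for halfspaces with Euclidean margin $\gamma$ in dimension $d\ge\gamma^{-2}$. Either requirement alone costs about $\gamma^{-2}$ samples. Together they cost $\Theta(d)$ under pure DP, and $\tilde\Theta(\sqrt d/\gamma)$ for proper learners under approximate DP. Those authors left open all other $L_p$ norms, and singled out $L_\infty$. We address the resulting question:

> *How does the price of combining privacy with robustness depend on the norm available to the adversary?*

**Background.** Let $1/p+1/q=1$, and let $\mathbb B_p$ be the unit $L_p$ ball of $\mathbb R^d$. The *robust risk* of $h:\mathbb R^d\to\{\pm1\}$ on a distribution $\mathcal D$ over $\mathbb B_p\times\{\pm1\}$ is
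$$\mathcal R_r(h,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in\mathbb R^d:\ \|x'-x\|_p\le r,\ h(x')\ne y\big].$$
We call $\mathcal D$ *realizable* if some $w^*\in\mathbb B_q$ has $y\langle w^*,x\rangle\ge\gamma$ almost surely.

A *$(\gamma,\gamma')$-robust learner* takes $n$ samples from any realizable $\mathcal D$ and returns $h$ with $\mathbb E\,\mathcal R_{\gamma'}(h,\mathcal D)\le\alpha$. By Markov's inequality, this agrees with the definition by constant error and constant failure probability, up to the choice of constants. The learner is *proper* if $h$ always has the form $\operatorname{sgn}\langle w,\cdot\rangle$.

An algorithm $A$ is *$(\epsilon,\delta)$-DP* if $\Pr[A(S)\in O]\le e^\epsilon\Pr[A(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one record. The case $\delta=0$ is *pure-DP*, written $\epsilon$-DP. The case $\delta>0$ is *approximate-DP*.

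**Our Results.** Fix constants $\rho\in(0,1)$ and $\alpha\in(0,0.01]$. The setting of [GKMN21] is $\rho=0.9$. We assume $\gamma\le1/16$, $\epsilon\le1$ and, for approximate-DP, $0<\delta\le\epsilon/\sqrt d$. Put
$$N=\gamma^{-\max\{2,q\}},\qquad d_p=\rho^{\max\{2,p\}}\,d .$$
Tildes hide polylogarithmic factors in $d/\gamma$ and, for approximate-DP, in $1/\delta$. Hidden constants depend on $\rho$ and $\alpha$, and may depend on $p$ when $p<2$. They are uniform over $p\in[2,\infty]$.

The theorems assume $p>1$ and $d\ge N$. In the remaining cases every version of the problem has sample complexity $\tilde\Theta(d/\epsilon)$, by Lemma 9 and Appendix E.

| | Pure-DP (proper or improper) | Approximate-DP, improper | Approximate-DP, proper |
|---|---|---|---|
| $1<p\le\frac43$ | $d$ | $\gamma^{-q}+\sqrt d\,\gamma^{1-q/2}$ | $\sqrt d\,\gamma^{-q/2}$ |
| $\frac43\le p\le2$ | $d$ | $\gamma^{-q}+\sqrt d/\gamma$ | $\sqrt d\,\gamma^{-q/2}$ |
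| $2\le p\le\infty$ | $\gamma^{-2}+\rho^pd$ | $\gamma^{-2}+\sqrt{\rho^pd}/\gamma$ | $\gamma^{-2}+\sqrt{\rho^pd}/\gamma$ |

*Table 1: The sample complexity of private $(\gamma,\rho\gamma)$-robust learning is $\tilde\Theta(\text{entry}/\epsilon)$.*

We begin with the lower bounds.

**Theorem 1.** *Every $\epsilon$-DP $(\gamma,\rho\gamma)$-robust learner, proper or not, needs $\Omega((N+d_p)/\epsilon)$ samples.*

**Theorem 2.** *Let an $(\epsilon,\delta)$-DP $(\gamma,\rho\gamma)$-robust learner, possibly improper, use $n$ samples.*

- *(a) For every $p$, $n=\tilde\Omega\big((N+\sqrt{d_p}/\gamma)/\epsilon\big)$.*
- *(b) If $p<2$, then $n=\Omega(\sqrt d\,\gamma^{1-q/2}/\epsilon)$.*
- *(c) If $p<2$ and the learner is proper, then $n=\Omega(\sqrt d\,\gamma^{-q/2}/\epsilon)$.*

The following algorithms match these bounds.

**Theorem 3.** *There is a proper $\epsilon$-DP $(\gamma,\rho\gamma)$-robust learner that uses $\tilde O((N+d_p)/\epsilon)$ samples.*

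**Theorem 4.** *For $p\in[2,\infty]$, there is a proper $(\epsilon,\delta)$-DP $(\gamma,\rho\gamma)$-robust learner that uses $n=\tilde O\big((N+\sqrt{d_p}/\gamma)/\epsilon\big)$ samples and $\tilde O(nd(N+d_p))$ arithmetic operations.*

**Theorem 5.** *For $p\in(1,2)$, there are $(\epsilon,\delta)$-DP $(\gamma,\rho\gamma)$-robust learners of two kinds:*

- *(a) a proper one that uses $\tilde O(\sqrt d\,\gamma^{-q/2}/\epsilon)$ samples;*
- *(b) an improper one that uses $\tilde O\big((\gamma^{-q}+\sqrt d\,\gamma^{-\max\{1,\,q/2-1\}})/\epsilon\big)$ samples.*

For constant $\epsilon$, privacy alone or robustness alone costs $\tilde O(N)$ samples (see Section 4). When $p\ge2$, the separation of [GKMN21] therefore persists until $p$ reaches about $\log_{1/\rho}(\gamma^2d)$. Beyond that point, and in particular for $L_\infty$, at most a polylogarithmic gap remains.

When $p<2$, the three columns of Table 1 can all differ. At $p=4/3$ and $d=\gamma^{-6}$ they are of order $\gamma^{-6}$, $\gamma^{-4}$ and $\gamma^{-5}$.

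**Organization.** Sections 2 and 3 explain the ideas behind the lower bounds and the algorithms. Section 4 compares the results with earlier work, and Section 5 lists open questions. Complete proofs are in the Supplementary Material.

## 2 Sample Complexity Lower Bounds

The dimension-dependent bounds all use one family of instances. A hidden Gaussian vector $\theta$ is clipped to a point $u$ of the cube $[-1,1]^m$. Positive examples are noisy multiples of $u$, and negative examples are noisy multiples of $-u$.

If one hypothesis is robust for both $u$ and $u'$, a coupling of the noise shows that $u$ is far from $-u'$ in $L_p$. This holds for arbitrary hypotheses. Couplings were used to bound robust risk in [BCM19].

### 2.1 Pure-DP Lower Bound (Theorem 1)

For $p\ge2$, vectors in the cube satisfy $\|v\|_2^2\ge\|v\|_p^p$. This converts the $L_p$ separation into a Euclidean separation of order $\sqrt{\rho^pd}$, with no loss in the base of the exponential. For $p<2$, Hölder's inequality plays the same role. By Gaussian concentration, one hypothesis serves only an $e^{-\Omega(d_p)}$ fraction of the instances. Group privacy finishes the proof, as in the packing method [HT10].

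### 2.2 Approximate-DP Lower Bounds (Theorem 2)

Fingerprinting arguments [BUV18, DSSUV15], and the score attack that generalizes them [CWZ23], start from an estimate of the hidden vector. An improper learner need not supply one. We instead extract a Lipschitz function that is large at $\theta$, and use Gaussian integration by parts to turn it into a vector field to which the attack applies.

Part (a) uses noise about $1/\gamma$ times larger than the signal. Parts (b) and (c) place $\Theta(\gamma^{-q})$ instances on disjoint blocks of coordinates, following the embedding technique of [GKMN21]. A halfspace has to spread its $L_q$ norm over the blocks, which forces a *constant* robustness radius inside a typical block. A general hypothesis only needs radius $\rho\gamma$ there. This accounts for the factor $\gamma$ between (b) and (c).

## 3 Sample-Efficient Algorithms

### 3.1 Pure-DP Algorithm (Theorem 3)

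We run the exponential mechanism [MT07] over a grid of halfspaces. For $p\ge2$, the analysis of Algorithm 1 below shows that halfspaces with $\tilde O(N+d_p)$ nonzero weights are enough.

### 3.2 Approximate-DP Algorithm for $p\ge2$ (Theorem 4)

Algorithm 1 adds one coordinate per round, like the private Frank–Wolfe method [TTZ15]. It gives the examples bounded weights, like smooth boosting [Imp95, BCS20].

Before each round it rescales the coordinates at random, using the max-stable embedding of $L_p$ into $L_\infty$ [And17]. After this rescaling, the best single coordinate is nearly as good, in expectation, as the best vector in $\mathbb B_q$. The main point of the analysis is that $\tilde O(1+\rho^pd)$ rounds bring the $L_q$ norm of the average below $1/\rho$, whichever coordinates are chosen.

Write $\mathrm{cl}_t$ for coordinatewise clipping to $[-t,t]$, and $\Gamma$ for the gamma function.

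> **Algorithm 1** (parameters $T,\eta,\tau,M,\nu$; input $(x_j,y_j)_{j\in[n]}$)
>
> Set $u_j=0$ for all $j$. For $t=1,\dots,T$:
>
> 1. Draw independent $E_1,\dots,E_d\sim\mathrm{Exp}(1)$, and set $X_i=\max\{E_i,\tau\}^{-1/p}/\Gamma(1/q)$.
> 2. Set $\omega_j=\min\{1,\max\{0,u_j/(\eta\gamma T)\}\}$.
> 3. Draw $a_t\in\{\pm X_ie_i:i\in[d]\}$, giving $a$ probability proportional to $\exp\big(\nu\sum_j\omega_j\,\mathrm{cl}_M(y_j\langle a,x_j\rangle)\big)$.
> 4. Add $(1-\eta)\gamma-\mathrm{cl}_M(y_j\langle a_t,x_j\rangle)$ to each $u_j$.
>
> Return $w=\frac1T\sum_ta_t$.

### 3.3 Approximate-DP Algorithms for $p<2$ (Theorem 5)

We cut each example into $O(\log d)$ layers according to the magnitudes of its coordinates. A related decomposition was used for statistical queries in [FGV17]. In each layer the small weights of $w^*$ can be discarded. What remains is a Euclidean problem with margin about $\gamma^{q/2}$, which gives the proper learner.

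The improper learner keeps a separate weight vector for each layer. High layers are sparse, even after a perturbation, so their weights tolerate much more noise. Each layer can therefore be randomly projected to its own dimension. The lowest layer dominates the dimension-dependent cost when $p>4/3$, and a higher one does when $p<4/3$.

## 4 Other Related Work

**Learning Halfspaces with Margin.** Without privacy, classical margin bounds give robust learners with $\tilde O(N)$ samples [Gur01, KST08]. Private, non-robust learners for Euclidean margins appear in [NUZ20, BCS20], and our use of random projections descends from [NUZ20].

For general $p$, Andoni, Błasiok and Filtser [ABF22] estimate $\langle w,x\rangle$ to within $\Theta(\gamma)$ from an $\tilde O(N)$-bit description of $w$. The exponential mechanism over these descriptions is a non-robust learner with $\tilde O(N/\epsilon)$ samples. At $p=\infty$, such sparsification also preserves $\|w\|_1$, so that endpoint of Theorem 3 is routine. Bun and Fang [BF26] study private online learning in the same geometry.

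**Private Convex Optimization.** The best earlier approximate-DP upper bounds we know for finite $p\ne2$ come from applying [BGN21, AFKT21] to the hinge loss.

For $p\ge2$ this gives $\tilde O(\gamma^{-2}+\sqrt d/(\gamma\epsilon))$. Theorem 2 shows that this is nearly optimal for fixed $p$, even among improper learners. Theorem 4 gains the factor $\rho^{p/2}$, which matters as $p$ grows.

For $p<2$, [BGN21] gives $\tilde O(d^{2/p-1}/\gamma^2+d^{1/p}/(\gamma\epsilon))$. Theorem 5 lowers the exponent of $d$ from $1/p$ to $1/2$.

**Robust and Private Learning.** For $p=2$, the upper bounds and the pure-DP lower bound are known [GKMN21, NUZ20], and the pure-DP upper bound of [GKMN21] has no logarithmic loss. The case $p=2$ of Theorem 2(a) extends their approximate-DP lower bound to improper learners and adds the factor $1/\epsilon$, up to logarithms and under our assumption on $\delta$.

## 5 Conclusions and Future Directions

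Table 1 answers the $L_p$ question of [GKMN21] for constant $\rho$ and $\alpha$, up to polylogarithmic factors. We have not optimized those factors, nor treated the limits $\rho\to0$ and $\rho\to1$. Theorems 3 and 5 concern sample size only. In particular, we do not know whether the improper rate for $p<2$ is attainable in polynomial time. It would also be interesting to measure the data and the perturbations in different norms.

## References

- [ABF22] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. arXiv:2211.13473.
- [AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML 2021.
- [And17] A. Andoni. High frequency moments via max-stability. ICASSP 2017.
- [BCM19] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.
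- [BCS20] M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT 2020.
- [BF26] M. Bun, W. Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370.
- [BGH01] S. Bobkov, F. Götze, C. Houdré. On Gaussian and Bernoulli covariance representations. Bernoulli, 2001.
- [BGN21] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021; arXiv:2103.01278.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS 2014.
- [BUV18] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. SIAM J. Comput., 2018.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
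- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
- [GKMN21] B. Ghazi, R. Kumar, P. Manurangsi, T. Nguyen. Robust and private learning of halfspaces. AISTATS 2021; arXiv:2011.14580.
- [Gur01] L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. Theoret. Comput. Sci., 2001.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
- [KST08] S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction. NIPS 2008.
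- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NUZ20] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.
- [TTZ15] K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. NIPS 2015.
- [vBE65] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

---

# Supplementary Material

## A Preliminaries

We identify a dataset with the uniform distribution on its records. We say that $h$ is *$r$-correct* at $(x,y)$ if it equals $y$ on the closed $L_p$ ball of radius $r$ around $x$. A halfspace $w$ is $r$-correct whenever $y\langle w,x\rangle>r\|w\|_q$. Events involving a learner's output are assumed measurable.

We use three groups of standard facts.

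**Fact 6 (Privacy).**

1. The outputs of an $(\epsilon,\delta)$-DP algorithm on datasets that differ in $k$ records are within total variation distance $k(\epsilon+\delta)$.
2. [MT07] Draw $a$ from a finite set $F$ with probability proportional to $e^{\nu s(a)}$. Then $\mathbb E\,s(a)\ge\max s-\ln|F|/\nu$. Changing every score by at most $\sigma$ changes every log-probability by at most $2\nu\sigma$.
3. [BS16] Fix two inputs to an adaptive algorithm. Suppose that, for every history, the two laws of step $t$ either have absolute log-likelihood ratio at most $\epsilon_t$, or are identity-covariance Gaussians whose means are at most $\epsilon_t$ apart. If $\sum_t\epsilon_t^2\le\epsilon^2/(8\ln(2/\delta))$, the two output laws satisfy the $(\epsilon,\delta)$-DP inequalities.

**Fact 7 (Gaussian space; see [BGH01]).** Let $\theta\sim\mathcal N(0,I_m)$, and let $f$ be 1-Lipschitz in $L_2$ with $\mathbb Ef(\theta)=0$. Then $\Pr[f(\theta)\ge t]\le e^{-t^2/2}$ for $t\ge0$. Moreover, with $\theta'$ an independent copy, the field
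$$U_f(\theta)=\int_0^1\mathbb E_{\theta'}\nabla f\big(t\theta+\sqrt{1-t^2}\,\theta'\big)\,dt$$
has $\|U_f\|_2\le1$, and $\mathbb E[fg]=\mathbb E\langle U_f,\nabla g\rangle$ for every Lipschitz $g$.

**Fact 8 (Random projections; see [Ver18]).** Let $\Pi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, and let $\beta\le1/2$. For an absolute constant $C$, each of the following holds with probability at least $1-\beta$.

1. For fixed $a,b$, if $m\ge\ln(1/\beta)$, then $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le C\|a\|_2\|b\|_2\sqrt{\ln(1/\beta)/m}$.
2. If $m\ge C(k\ln(2d)+\ln(1/\beta))$, then $\|\Pi z\|_2\le2\|z\|_2$ for all $z$ with at most $k$ nonzero entries.

### A.1 From Empirical Risk to Population Risk

Let $h$ be the output of an $(\epsilon,\delta)$-DP algorithm on $S\sim\mathcal D^{\otimes n}$. Replacing a random record by a fresh test point gives the familiar inequality
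$$\mathbb E\,\mathcal R_r(h,\mathcal D)\le e^\epsilon\,\mathbb E\,\mathcal R_r(h,S)+\delta .$$
In the upper bounds we may decrease $\delta$ so that $\delta\le\alpha/2$. It therefore suffices to prove
$$\mathbb E\,\mathcal R_{\rho\gamma}(h,S)\le\alpha/6\quad\text{for every realizable dataset }S. \tag{1}$$

## B Lower Bound for Robust Learning: Pure-DP Case

### B.1 The Dimension-Free Term

The first lemma adapts the non-robust lower bound of [GKMN21]. It holds for all $d$ and $p$, with $N=\infty$ when $p=1$.

**Lemma 9.** *Every $(\epsilon,\delta)$-DP $(\gamma,0)$-robust learner has $n(\epsilon+\delta)=\Omega(\min\{d,N\})$.*

*Proof.* Let $k$ be the largest power of two that is at most $\min\{d,N\}$. We give points $x_1,\dots,x_k\in\mathbb B_p$ for which every labeling $s\in\{\pm1\}^k$ is realizable.

For $p\le2$, take $x_j=e_j$ and $w^*=\gamma s$. For $p>2$, let $H_j$ be the rows of a $k\times k$ Hadamard matrix, and take $x_j=k^{-1/p}H_j$ and $w^*=k^{-1/q-1/2}\sum_js_jH_j$. Then $\|w^*\|_q\le k^{1/q-1/2}\|w^*\|_2=1$ and $s_j\langle w^*,x_j\rangle=k^{-1/2}\ge\gamma$.

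Draw $s$ uniformly, and run the learner on the uniform distribution over the pairs $(x_j,s_j)$. Flipping $s_j$ changes $n/k$ records in expectation. By Fact 6(1),
$$\Pr[h(x_j)\ne s_j]\ge\tfrac12\big(1-n(\epsilon+\delta)/k\big).$$
The average of the left side over $j$ is at most $0.01$, which proves the lemma. ∎

### B.2 The Hard Instances

Let $p<\infty$, and fix $m\in\mathbb N$, $a,r>0$ and $\lambda\ge0$. Let $z\in[-1,1]^m$ have independent coordinates with density $\psi(t)=\cos^2(\pi t/2)$. For $\theta\in\mathbb R^m$, let $\mathcal Q_\theta$ be the law of
$$\big(y\,a\,(\mathrm{cl}_1(\theta)+\lambda z),\ y\big),\qquad y\text{ uniform in }\{\pm1\}.$$
For $h:\mathbb R^m\to\{\pm1\}$, define
$$\mathcal G_h=\{\theta:\mathcal R_r(h,\mathcal Q_\theta)<\tfrac14\},\qquad
\Delta=\begin{cases}(r/a)^{p/2}&p\ge2,\\ m^{1/2-1/p}\,r/a&p\le2.\end{cases}$$

**Lemma 10.** *For every $h$ there is an odd function $f_h:\mathbb R^m\to[-\Delta/2,\Delta/2]$ that is 1-Lipschitz in $L_2$ and equals $\Delta/2$ on $\mathcal G_h$.*

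*Proof.* Let $\theta,\theta'\in\mathcal G_h$, and let $u,u'$ be their clipped versions. The point $a(u+\lambda z)$ is distributed as a positive example of $\mathcal Q_\theta$. Since $z$ is symmetric, $a(-u'+\lambda z)$ is distributed as a negative example of $\mathcal Q_{\theta'}$.

At each of the two, $h$ fails to be $r$-correct with probability less than $1/2$. So for some $z$ it is $r$-correct at both. The two balls are then disjoint, which gives $a\|u+u'\|_p>2r$.

The vector $v=(u+u')/2$ lies in $[-1,1]^m$. Hence $\|v\|_2\ge\|v\|_p^{p/2}$ if $p\ge2$, while $\|v\|_2\ge m^{1/2-1/p}\|v\|_p$ if $p\le2$. Clipping is odd and 1-Lipschitz, so
$$\|\theta+\theta'\|_2\ge2\|v\|_2\ge2\Delta.$$
Let $g(\theta)=(\Delta-\operatorname{dist}_2(\theta,\mathcal G_h))_+$, with $g=0$ if $\mathcal G_h$ is empty. Then $f_h(\theta)=(g(\theta)-g(-\theta))/2$ has the required properties. ∎

Let $J(\theta)=\{i:|\theta_i|\ge1\}$, and call $\theta$ *typical* if $|J(\theta)|\ge m/4$. A standard normal variable exceeds 1 in absolute value with probability above $0.31$. So there is an absolute constant $m_0\ge100$ such that, for $m\ge m_0$, a standard Gaussian $\theta$ is typical with probability at least $0.99$. Let $\chi(\theta)$ equal $\operatorname{sgn}\theta_i$ on $J(\theta)$ and zero elsewhere.

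*Proof of Theorem 1.* Lemma 9 gives $\epsilon n=\Omega(N)$, which suffices if $p=\infty$ or $d<m_0$. Otherwise take
$$m=d,\qquad\lambda=0,\qquad a=\gamma(4/d)^{1/p},\qquad r=\rho\gamma.$$
All examples have norm at most $4\gamma\le1$, and $\Delta^2\ge d_p/16$.

For typical $\theta$, the unit vector $\chi(\theta)/|J(\theta)|^{1/q}$ has margin $a|J(\theta)|^{1/p}\ge\gamma$ on $\mathcal Q_\theta$. Run the learner on $\mathcal Q_\theta$ for Gaussian $\theta$. By Markov's inequality, $\Pr[\theta\in\mathcal G_h]\ge0.99\cdot0.96$.

On the other hand, Lemma 10 and Fact 7 give $\Pr_\theta[\theta\in\mathcal G_h]\le e^{-\Delta^2/8}$ for each fixed $h$. Comparing with the learner's output on one fixed dataset, group privacy yields
$$0.95\le e^{\epsilon n}e^{-\Delta^2/8}.$$
Thus $\epsilon n\ge d_p/128-1$. Together with $\epsilon n=\Omega(N)$, this proves the theorem. ∎

## C Lower Bounds for Robust Learning: Approximate-DP Case

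We keep the notation of Appendix B.2.

**Lemma 11.** *Let $\lambda>0$, $k\ge1$ and $\theta\sim\mathcal N(0,I_m)$. An $(\epsilon,\delta)$-DP algorithm receives $n$ records that are independent given $\theta$. Each is drawn from $\mathcal Q_\theta$ with probability $1/k$ and is blank otherwise. If the output $h$ satisfies $\Pr[\theta\in\mathcal G_h]\ge3/4$, then*
$$n(\epsilon+\delta\sqrt m)\ge\frac{\lambda k\Delta}{8\pi}.$$

*Proof.* Lemma 10 gives $\mathbb Ef_h(\theta)\ge\Delta/4$. We bound the same expectation from above.

Let $L_\theta(S)$ be the density of the dataset. Extended by zero, $\psi$ is continuously differentiable, and $\psi'$ vanishes wherever $\psi$ does. So $L_\theta(S)$ is bounded and Lipschitz in $\theta$, and almost everywhere
$$\nabla_\theta L_\theta(S)=L_\theta(S)\sum_{i=1}^ns_i.$$
Here the score $s_i$ is zero for a blank record. For a record with noise $z$, its $j$th coordinate is $-\mathbf 1[|\theta_j|<1]\,\psi'(z_j)/(\lambda\psi(z_j))$.

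Given $\theta$ and that the record is not blank, these coordinates are independent and centered. Their variances are at most $\pi^2/\lambda^2$, because $\int(\psi')^2/\psi=\pi^2$. Hence, given $\theta$, for every $v$ with $\|v\|_2\le1$,
$$\mathbb Es_i=0,\qquad\mathbb E|\langle v,s_i\rangle|\le\frac{\pi}{\lambda k},\qquad\mathbb E\|s_i\|_2\le\frac{\pi\sqrt m}{\lambda k}.\tag{2}$$

For fixed $S$ and $h$, apply Fact 7 to the odd function $f_h$ and to $g(\theta)=L_\theta(S)$. Integrating over the algorithm's output on $S$, and then over $S$, gives
$$\mathbb Ef_h(\theta)=\sum_{i=1}^n\mathbb EZ_i,\qquad Z_i=\langle U_{f_h}(\theta),s_i\rangle.$$

Let $h'$ be the output when record $i$ is replaced by a fresh copy, and put $Z_i'=\langle U_{f_{h'}}(\theta),s_i\rangle$. Condition on $\theta$ and on all records, including the copy. Then $Z_i$ and $Z_i'$ are the same function of the outputs on two neighboring datasets, and this function is bounded by $\|s_i\|_2$. Apply privacy to its positive and negative parts, and use $e^\epsilon-1\le2\epsilon$. After averaging,
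$$\mathbb EZ_i\le\mathbb EZ_i'+2\epsilon\,\mathbb E|Z_i'|+2\delta\,\mathbb E\|s_i\|_2 .$$
Given $\theta$, the output $h'$ is independent of $s_i$. So (2) bounds the right side by $2\pi(\epsilon+\delta\sqrt m)/(\lambda k)$. Summing over $i$ completes the proof. ∎

In the applications below, $\epsilon+\delta\sqrt m\le2\epsilon$.

### C.1 One Block with Large Noise

*Proof of Theorem 2(a).* Lemma 9 gives the term $N/\epsilon$. It gives the whole bound if $d_p\le1$ or $d<m_0$. We may therefore assume $d\ge m_0$ and $p=O(\log d)$. We may also assume $n(\epsilon+\delta)\le d$, since $d\ge\sqrt d/\gamma$.

Take $m=d$, $k=1$, $r=\rho\gamma$, and
$$a=\Big(1+\frac1p\Big)\gamma\Big(\frac4d\Big)^{1/p},\qquad\lambda=\min\Big\{\frac1{16\gamma},\ \frac{\sqrt{d/\ln d}}{8p}\Big\}.$$
Every example has norm at most $8\gamma(1+\lambda)\le1$. Since $(1+1/p)^p\le e$, we have $\Delta^2\ge d_p/64$. Since $d\ge\gamma^{-2}$, we have $\lambda=\tilde\Omega(1/\gamma)$.

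Fix a typical $\theta$, write $J=J(\theta)$, and let $w^*=\chi(\theta)/|J|^{1/q}$. An example of $\mathcal Q_\theta$ has
$$y\langle w^*,x\rangle=a|J|^{1/p}(1+\lambda\bar z),$$
where $\bar z$ is an average of $|J|$ independent symmetric variables in $[-1,1]$. This margin is at least $\gamma$ unless $\lambda\bar z<-1/(p+1)$. By Hoeffding's inequality, the exceptional event has probability at most $\exp(-d/(32\lambda^2p^2))\le d^{-2}$.

Conditioning on its complement gives a realizable distribution within total variation distance $d^{-2}$ of $\mathcal Q_\theta$. Datasets from the two distributions can be coupled to differ in at most $n/d^2$ records in expectation. By Fact 6(1), the two output laws are within distance $1/d$.

So the learner, run on $\mathcal Q_\theta$, has
$$\mathbb E\,\mathcal R_r(h,\mathcal Q_\theta)\le\alpha+d^{-2}+d^{-1}\le0.03.$$
For Gaussian $\theta$ it follows that $\Pr[\theta\in\mathcal G_h]\ge0.99\cdot0.88>3/4$. Lemma 11 gives $\epsilon n=\Omega(\lambda\sqrt{d_p})$. ∎

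### C.2 Many Blocks with Small Noise

*Proof of Theorem 2(b) and (c).* Let $k=\lfloor(12\gamma)^{-q}\rfloor=\Theta(N)$ and $m=\lfloor d/k\rfloor$. If $m<m_0$, then $d=O(N)$ and Lemma 9 suffices. Otherwise take $\lambda=1/2$ and $a=\frac23m^{-1/p}$. All examples then have norm at most 1, and $\Delta=\frac32r\sqrt m$.

Choose $k$ disjoint blocks of $m$ coordinates. Draw independent standard Gaussians $\theta^1,\dots,\theta^k\in\mathbb R^m$, each conditioned to be typical. Let $\mathcal D$ pick a uniform block $j$ and place a sample of $\mathcal Q_{\theta^j}$ in it, with zeros elsewhere.

The vector whose blocks are $\chi(\theta^j)/(km)^{1/q}$ lies in $\mathbb B_q$. Its margin on $\mathcal D$ is at least
$$a\cdot\frac m4\cdot\frac12\cdot(km)^{-1/q}=\frac{k^{-1/q}}{12}\ge\gamma.$$
So $\mathcal D$ is realizable. Let $h$ be the learner's output, and let $h_j$ be its restriction to the coordinate subspace of block $j$. For uniform $j$, with probability at least $0.96$ the $\rho\gamma$-robust risk of $h$ on the $j$th component of $\mathcal D$ is below $1/4$.

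- For (b), take $r=\rho\gamma$. The event just described implies $\theta^j\in\mathcal G_{h_j}$.
- For (c), take $r=\rho\gamma(k/100)^{1/q}=\Omega(1)$, and write $h=\operatorname{sgn}\langle w,\cdot\rangle$ with blocks $w^j$. At least 99% of the blocks have $\|w^j\|_q^q\le(100/k)\|w\|_q^q$, that is, $r\|w^j\|_q\le\rho\gamma\|w\|_q$. In such a block, $h_j$ is $r$-correct wherever $h$ is $\rho\gamma$-correct.

In both cases some fixed $j$ has $\Pr[\theta^j\in\mathcal G_{h_j}]\ge0.95$. Removing the conditioning on this one vector $\theta^j$ lowers the probability by at most $0.01$.

We now build an algorithm for Lemma 11. It draws the other $k-1$ hidden vectors itself. It places each nonblank record in block $j$, and replaces each blank by a sample from a uniformly chosen other block. It then runs the learner and returns $h_j$. The records are processed separately, so this algorithm is $(\epsilon,\delta)$-DP. Therefore
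$$\epsilon n=\Omega(kr\sqrt m)=\Omega(r\sqrt d\,\gamma^{-q/2}).$$
The two values of $r$ give (b) and (c). ∎

## D Approximate-DP Robust Learner for $p\ge2$

We analyze Algorithm 1 with
$$\bar p=\min\{p,\ 2+\log_{1/\rho}d\},\quad\eta=\frac{1-\rho}{12\bar p},\quad\beta=\frac\alpha{60},\quad\tau=\frac{\eta^2}{4d},\quad M=\frac1{\beta\eta\gamma},$$
$$T=\Big\lceil\frac{2(1+\ln M)}{\beta\eta^2\gamma^2}+\frac{4\rho^{\bar p-1}d}{(1-\rho)\eta^2}+\frac{C}{\beta^2\eta^3}\Big\rceil,$$
where $C$ is a large absolute constant. Since $\rho^{\bar p}d\le d_p+1$, we have $T=\tilde O(N+d_p)$.

### D.1 Utility Analysis

Let $W(\mu)=\max_iX_i|\mu_i|$. This is the largest value of $\langle a,\mu\rangle$ among the candidates of one round. We write $W_t$ for this function in round $t$. Note that $\Gamma(1/q)\ge1$.

**Lemma 12.** *Let $\mu\in\mathbb R^d$ and $x\in\mathbb B_p$ be fixed.*

1. *There is a variable $E\sim\mathrm{Exp}(1)$, determined by $\mu$ and $E_1,\dots,E_d$, with $W(\mu)\le\|\mu\|_pE^{-1/p}/\Gamma(1/q)$.*
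2. *$\mathbb EW(\mu)\ge(1-\eta)\|\mu\|_p$.*
3. *$\mathbb E(W(x)-M)_+\le1/M$ and $\mathbb E\min\{W(x),M\}^2\le1+2\ln M$.*

*Proof.* If $p=\infty$, then $W(\mu)=\|\mu\|_\infty$ and all claims are immediate. Let $p<\infty$ and $\mu\ne0$. The variable $E=\|\mu\|_p^p\min_iE_i/|\mu_i|^p$ is $\mathrm{Exp}(1)$, and
$$\max_i|\mu_i|E_i^{-1/p}=\|\mu\|_pE^{-1/p}.$$
This proves part 1.

Since $\mathbb EE^{-1/p}=\Gamma(1/q)$, the mean of $W(\mu)$ would be exactly $\|\mu\|_p$ without the truncation at $\tau$. The truncation lowers it by at most
$$\|\mu\|_1\int_0^\tau s^{-1/p}ds\le q(d\tau)^{1/q}\|\mu\|_p\le2\sqrt{d\tau}\,\|\mu\|_p=\eta\|\mu\|_p.$$
This proves part 2.

Part 1 gives $\Pr[W(x)>s]\le s^{-p}\le s^{-2}$ for $s\ge1$. Integrating this tail bound proves part 3. ∎

**Lemma 13.** *Suppose the dataset is realizable and $\nu n\ge M\ln(2d)$. Then the expected fraction of examples with $y_j\langle w,x_j\rangle\le(1-3\eta)\gamma$ is at most $7\beta$.*

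*Proof.* Put $c=\eta\gamma T$, and define
$$H(u)=\int_0^u\min\{1,\max\{0,s/c\}\}\,ds,\qquad\Phi=\frac1n\sum_jH(u_j).$$
Then $H\ge0$, $\omega_j=H'(u_j)$, and $H(u+s)\le H(u)+H'(u)s+s^2/(2c)$.

Condition on the history before round $t$, and let $\mu=\frac1n\sum_j\omega_jy_jx_j$. Realizability gives $\|\mu\|_p\ge\langle w^*,\mu\rangle\ge\frac\gamma n\sum_j\omega_j$. For every candidate $a$, clipping changes $y_j\langle a,x_j\rangle$ by at most $(W_t(x_j)-M)_+$. By Fact 6(2) and Lemma 12,
$$\mathbb E\,\frac1n\sum_j\omega_j\,\mathrm{cl}_M(y_j\langle a_t,x_j\rangle)\ \ge\ \mathbb EW_t(\mu)-\frac1M-\frac{\ln(2d)}{\nu n}\ \ge\ \frac{(1-\eta)\gamma}n\sum_j\omega_j-\frac2M .$$
So the first-order change in $\Phi$ has mean at most $2/M$.

The squared increment of $u_j$ is at most $2+2\min\{W_t(x_j),M\}^2$. So the second-order term has mean at most $2(1+\ln M)/c\le1/M$, by the choice of $T$. After the last round, $\mathbb E\Phi\le3T/M=3\beta c$.

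Since $H(u)\ge c/2$ for $u\ge c$, the expected fraction of examples with $u_j\ge c$ is at most $6\beta$. Every other example has
$$\frac1T\sum_t\mathrm{cl}_M(y_j\langle a_t,x_j\rangle)>(1-2\eta)\gamma.$$
Removing the clipping changes this average by at most $\frac1T\sum_t(W_t(x_j)-M)_+$. That quantity has mean at most $\beta\eta\gamma$, so it exceeds $\eta\gamma$ with probability at most $\beta$. ∎

**Lemma 14.** *With probability at least $1-\beta$, we have $\|w\|_q\le(1-4\eta)/\rho$.*

*Proof.* For $p=\infty$ we always have $\|w\|_1\le1$, which suffices. Let $p<\infty$, and define
$$Y_t=\sum_{s\le t}|a_s|\ \text{ (coordinatewise)},\qquad Z_t=\big((\eta T)^q+\|Y_t\|_q^q\big)^{1/q}.$$
Then $\|w\|_q\le Z_T/T$. Every multiplier $X_i$ is at most $b=\tau^{-1/p}$, and $\|b\mathbf 1\|_q=d(4/\eta^2)^{1/p}\le2d/\eta$.

Suppose round $t+1$ selects coordinate $i$. Using the convexity of $s\mapsto s^q$ twice,
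$$qZ_t^{q-1}(Z_{t+1}-Z_t)\le Z_{t+1}^q-Z_t^q\le qX_i(Y_{t,i}+b)^{q-1}.$$
Hence $Z_{t+1}-Z_t\le W_{t+1}(\mu)$, where $\mu_i=((Y_{t,i}+b)/Z_t)^{q-1}$ is determined by the first $t$ rounds. Since $(q-1)p=q$ and $Z_t\ge\max\{\eta T,\|Y_t\|_q\}$,
$$\|\mu\|_p=\Big(\frac{\|Y_t+b\mathbf 1\|_q}{Z_t}\Big)^{q-1}\le K:=\Big(1+\frac{2d}{\eta^2T}\Big)^{1/(p-1)}.$$

By Lemma 12(1), $Z_T\le\eta T+K\sum_t\xi_t$, where each $\xi_t$ has the law of $E^{-1/p}/\Gamma(1/q)$ given the past. The $\xi_t$ are therefore i.i.d., with mean 1 and $\mathbb E\xi_t^{3/2}\le\Gamma(1/4)$. The von Bahr–Esseen inequality [vBE65] states that
$$\mathbb E\Big|\sum_t(\xi_t-1)\Big|^{3/2}\le2\sum_t\mathbb E|\xi_t-1|^{3/2}.$$
So $\sum_t\xi_t\le(1+\eta)T$ except with probability $O(\eta^{-3/2}T^{-1/2})\le\beta$. In that case $\|w\|_q\le(1+2\eta)K$.

It remains to show that $K\le(1-6\eta)/\rho$. We have $(1-6\eta)^{\bar p-1}\ge1-6\eta\bar p=(1+\rho)/2$. Also $\rho^{2-\bar p}\ge1$. Therefore
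$$\Big(\frac{1-6\eta}\rho\Big)^{\bar p-1}-1\ \ge\ \frac{1-\rho}2\,\rho^{1-\bar p}\ \ge\ \frac{2d}{\eta^2T}.$$
Since $p\ge\bar p$, the bound on $K$ follows. ∎

### D.2 Privacy Analysis

Let $V=2T(1+2\ln M)+M^2\ln(4/\delta)$ and $\nu=\epsilon/\sqrt{128\,V\ln(4/\delta)}$.

**Lemma 15.** *With this $\nu$, Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Fix neighboring datasets whose differing records have points $x$ and $x'$. Draw all the exponential variables in advance. They do not depend on the data.

The sum $\Sigma(x)=\sum_t\min\{W_t(x),M\}^2$ has independent terms in $[0,M^2]$. Thus $\mathbb Ee^{\Sigma(x)/M^2}\le e^{2\mathbb E\Sigma(x)/M^2}$. By Lemma 12(3) and Markov's inequality, $\Pr[\Sigma(x)>V]\le\delta/4$. The same holds for $x'$.

Fix exponentials for which both sums are at most $V$. Given the earlier selections, every shared record has the same weight in the two runs. So each score in round $t$ differs by at most
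$$\sigma_t=\min\{W_t(x),M\}+\min\{W_t(x'),M\}.$$
By Fact 6(2), round $t$ has absolute log-likelihood ratio at most $\epsilon_t=2\nu\sigma_t$. Moreover,
$$\sum_t\epsilon_t^2\le16\nu^2V=\frac{\epsilon^2}{8\ln(4/\delta)}.$$
Fact 6(3) gives the $(\epsilon,\delta/2)$ inequalities for these exponentials. The excluded exponentials have probability at most $\delta/2$. ∎

### D.3 Putting Things Together

*Proof of Theorem 4.* Take
$$n=\lceil M\ln(2d)/\nu\rceil=\tilde O\big(\sqrt{N+d_p}/(\gamma\epsilon)\big).$$
This is the claimed size, because $N=\gamma^{-2}$. Privacy is Lemma 15.

When the norm bound of Lemma 14 holds, $w$ is $\rho\gamma$-correct at every example whose margin exceeds $(1-3\eta)\gamma$. By Lemma 13, the expected empirical robust risk is at most $8\beta$, which gives (1). Each of the $T$ rounds takes $O(nd)$ operations. ∎

## E Pure-DP Robust Learner

*Proof of Theorem 3.* Suppose that a fixed finite set $F$ of halfspaces contains, for each realizable dataset, one with empirical $\rho\gamma$-robust risk at most $8\beta$, where $\beta=\alpha/60$. Run the exponential mechanism over $F$ with $\nu=\epsilon/2$, scoring a halfspace by minus its number of robust errors. By Fact 6(2), this is $\epsilon$-DP, and it satisfies (1) once $n\ge2\ln|F|/(\beta\epsilon)$.

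For any $p$ and $d$, round the entries of $w^*$ toward zero to multiples of $(1-\rho)\gamma/(2d)$. The norm does not increase, and every margin stays above $\rho\gamma$. This gives a set with $\ln|F|=O(d\log(d/\gamma))$. It settles $p<2$, and it also gives the bound $\tilde O(d/\epsilon)$ for $d<N$ and for $p=1$.

For $p\ge2$, apply Lemmas 13 and 14 with $\nu$ large. No privacy is needed in this step. They show that there exists a vector $w$ with at most $T$ nonzero entries, with $\|w\|_q\le(1-4\eta)/\rho$, whose margin exceeds $(1-3\eta)\gamma$ on all but a fraction $7\beta/(1-\beta)\le8\beta$ of the examples.

Round $w$ toward zero to multiples of $\eta\gamma/d$. These margins stay above $(1-4\eta)\gamma$, so the rounded halfspace is $\rho\gamma$-correct at those examples. Let $F$ consist of all such sparse grid vectors of norm at most $1/\rho$. Then $\ln|F|=O(T\log(d/(\eta\gamma)))=\tilde O(N+d_p)$. ∎

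## F Approximate-DP Robust Learners for $p<2$

### F.1 Private Optimization over Blocks

We use noisy gradient descent [BST14] with a different noise level in each block.

**Lemma 16.** *Let $\mathcal K\subseteq\prod_{l=0}^L\mathbb R^{m_l}$ be compact and convex, with $\|v_l\|_2\le B_l$ on $\mathcal K$. Suppose each record defines a convex loss $\ell$ on the whole space, with $|\ell(v)-\ell(v')|\le\sum_lG_l\|v_l-v_l'\|_2$. Then an $(\epsilon,\delta)$-DP algorithm minimizes the average loss over $\mathcal K$ with expected error*
$$O\bigg(\frac{L+1}{\epsilon n}\sqrt{\ln(2/\delta)\sum_lm_lB_l^2G_l^2}\bigg).$$

*Proof.* Rescaling a block preserves $B_lG_l$, so assume every $B_l=1$. Run $k$ steps of projected subgradient descent on the average loss. Add $\mathcal N(0,\sigma^2G_l^2I)$ to block $l$ of each subgradient, where
$$\sigma^2=\frac{32k(L+1)\ln(2/\delta)}{(\epsilon n)^2}.$$
After block $l$ is divided by $\sigma G_l$, one step has sensitivity at most $2\sqrt{L+1}/(\sigma n)$. Fact 6(3) then gives privacy.

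The standard error bound for the average iterate is the diameter of $\mathcal K$, times the root mean square norm of the noisy subgradients, divided by $\sqrt k$. Here that is at most
$$2\sqrt{L+1}\,\Big(\frac1k\sum_lG_l^2(1+\sigma^2m_l)\Big)^{1/2}.$$
Choose $k$ large enough that $\sigma\ge1$. ∎

### F.2 The Layers

Put $g=(1-\rho)\gamma$, $\kappa=g/40$ and $t_l=2^ld^{-1/p}$. Let $L=O(\log d)$ be the first index with $t_L\ge2$. Define
$$\phi_0=\mathrm{cl}_{t_0},\qquad\phi_l=\mathrm{cl}_{t_l}-\mathrm{cl}_{t_{l-1}}\quad(1\le l\le L),$$
$$G_l=2t_l^{1-p/2},\qquad B_l^2=\min\{d^{2/p-1},\ \kappa^{2-q}t_l^{p-2}\}.$$
Since $d^{2/p-1}=t_0^{p-2}$ and $\kappa^{2-q}\ge1$, we have
$$B_l^2\ge t_l^{p-2}\qquad\text{and}\qquad4\le B_l^2G_l^2\le4\kappa^{2-q}.\tag{3}$$

**Lemma 17.** *Let $x,x'\in2\mathbb B_p$ and $w\in\mathbb B_q$.*

1. *The vector $\phi_l(x)$ has at most $16t_l^{-p}$ nonzero entries, and $\|\phi_l(x)\|_2\le G_l$. Also $\|\phi_l(x)-\phi_l(x')\|_1\le6t_l^{1-p}\|x-x'\|_p$.*
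2. *If $\|v_l-w\|_\infty\le\kappa t_l^{p-1}$ for all $l$, then $\big|\sum_l\langle v_l,\phi_l(x)\rangle-\langle w,x\rangle\big|\le g/4$.*
3. *Let $w^{[l]}$ be $w$ with its entries of magnitude at most $\kappa t_l^{p-1}$ set to zero. Then $\|w^{[l]}\|_2\le B_l$.*

*Proof.* (1) For $l\ge1$, a nonzero entry $\phi_l(x)_i$ requires $|x_i|>t_l/2$. There are at most $(4/t_l)^p$ such coordinates. For $l=0$, use $d=t_0^{-p}$.

Since $|\phi_l(x)_i|\le\min\{t_l,|x_i|\}$, we have $\|\phi_l(x)\|_2^2\le t_l^{2-p}\|x\|_p^p\le G_l^2$.

The difference $\phi_l(x)-\phi_l(x')$ is dominated coordinatewise by $|x-x'|$, and it has at most $32t_l^{-p}$ nonzero entries. Hölder's inequality gives the last claim, because $(32t_l^{-p})^{1/q}\le6t_l^{1-p}$.

(2) The numbers $\phi_l(x)_i$ share the sign of $x_i$ and sum to $x_i$. For $l\ge1$, the nonzero ones have $t_l\le2|x_i|$. Since $t_0^{p-1}=d^{-1/q}$, the error is at most
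$$\kappa\sum_lt_l^{p-1}\|\phi_l(x)\|_1\le\kappa\big(d^{-1/q}\|x\|_1+2\|x\|_p^p\big)\le10\kappa.$$

(3) Hölder's inequality gives $\|w\|_2^2\le d^{2/p-1}$. Each surviving entry has $w_i^2\le|w_i|^q(\kappa t_l^{p-1})^{2-q}$. Sum over $i$ and use $(p-1)(2-q)=p-2$. ∎

### F.3 The Proper Learner

*Proof of Theorem 5(a).* Let $\mathcal K$ consist of the tuples $(v_0,\dots,v_L)$ of vectors in $\mathbb R^d$ with $\|v_l\|_2\le B_l$ that have a *witness*: a vector $w\in\mathbb B_q$ with $\|v_l-w\|_\infty\le\kappa t_l^{p-1}$ for all $l$. This set is compact and convex. Apply Lemma 16 to the loss
$$\ell(v)=\Big(\gamma-\frac g4-y\sum_l\langle v_l,\phi_l(x)\rangle\Big)_+,$$
and return a witness $w$ of the resulting tuple.

By Lemma 17, the tuple $(w^{*[l]})_l$ lies in $\mathcal K$ and has zero loss. If an example has loss below $g/2$, Lemma 17(2) gives $y\langle w,x\rangle>\gamma-g=\rho\gamma$. So the empirical robust risk is at most $2/g$ times the average loss.

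By Lemma 16 and (3), its expectation is $\tilde O\big(\sqrt d\,\kappa^{1-q/2}/(g\epsilon n)\big)$. Thus (1) holds with $n=\tilde O(\sqrt d\,\gamma^{-q/2}/\epsilon)$. ∎

### F.4 The Improper Learner

*Proof of Theorem 5(b).* Let $\Lambda=C(L+1)^2\ln(2nd)$, where $C$ is large in terms of $\rho$ and $\alpha$. Put
$$m_l=\Big\lceil\Lambda B_l^2\big(t_l^{2-2p}+G_l^2/\gamma^2\big)\Big\rceil.$$
By (3), $m_l\ge\Lambda\max\{1,t_l^{-p}\}$.

*The algorithm.* Draw Gaussian matrices $\Pi_l\in\mathbb R^{m_l\times d}$ as in Fact 8. Check that $\|\Pi_lz\|_2\le2\|z\|_2$ for every $l$ and every $z$ with at most $16t_l^{-p}$ nonzero entries. If this fails, return a constant hypothesis. Otherwise define
$$f_v(x)=\sum_l\langle v_l,\Pi_l\phi_l(x)\rangle,\qquad\ell(v)=\max_{\|x'-x\|_p\le\rho\gamma}\Big(\frac g2-yf_v(x')\Big)_+ .$$
Apply Lemma 16 on $\mathcal K=\{v:\|v_l\|_2\le2B_l\text{ for all }l\}$, and return $\operatorname{sgn}f_v$.

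*Privacy.* The loss is a maximum of convex functions of $v$. If the check passes, Lemma 17(1) shows that the loss has block Lipschitz constants $2G_l$ for every possible record. The matrices and the check do not depend on the data. The algorithm is therefore $(\epsilon,\delta)$-DP.

*A point of zero loss.* Fix a realizable dataset. Put $v_l^*=\Pi_lw^{*[l]}$ and $\zeta_l=\Pi_l^\top v_l^*-w^{*[l]}$, and let $\omega=(1-\rho)/(28(L+1))$. Apply Fact 8 with a union bound over $O((L+1)(n+d))$ events. With probability at least $1-\alpha/12$, the check passes, $v^*\in\mathcal K$, and
$$\|\zeta_l\|_\infty\le\omega t_l^{p-1},\qquad|\langle\zeta_l,\phi_l(x_j)\rangle|\le\omega\gamma\qquad\text{for all }l,j.$$
These two bounds use, respectively, the two terms in the definition of $m_l$.

On this event, let $\|x'-x_j\|_p\le\rho\gamma$. By Lemma 17(1),
$$|\langle\zeta_l,\phi_l(x')\rangle|\le\omega\gamma+\omega t_l^{p-1}\cdot6t_l^{1-p}\rho\gamma\le7\omega\gamma.$$
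Also $y_j\langle w^*,x'\rangle\ge g$. Lemma 17(2) now gives
$$y_jf_{v^*}(x')\ge g-\frac g4-7(L+1)\omega\gamma=\frac g2.$$
So $v^*$ has zero loss.

*Sample size.* The hypothesis $\operatorname{sgn}f_v$ is $\rho\gamma$-correct at every example whose loss is below $g/2$. By Lemma 16, condition (1) holds with
$$n=\tilde O\Big(\frac1{\gamma\epsilon}\max_l\sqrt{m_l}\,B_lG_l\Big)=\tilde O\Big(\frac1\epsilon\max_l\Big\{\frac{B_l^2G_l^2}{\gamma^2}+\frac{B_l^2G_lt_l^{1-p}}\gamma\Big\}\Big).$$
The factor $\ln n$ in $\Lambda$ is absorbed by the tilde, because $\delta\le\epsilon$. By (3), the first term in the braces is $O(\gamma^{-q})$.

For the second term, write $t_l=sd^{-1/p}$ with $s\ge1$. Then
$$B_l^2G_lt_l^{1-p}=2\sqrt d\,\min\big\{s^{2-3p/2},\ \kappa^{2-q}s^{-p/2}\big\}.$$
If $p\ge4/3$, the first entry of the minimum is at most 1. If $p<4/3$, the first entry increases with $s$ and the second decreases. They meet at $s=\kappa^{1-q}$, where both equal $\kappa^{2-q/2}$.

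In both cases the second term in the braces is $O\big(\sqrt d\,\gamma^{-\max\{1,\,q/2-1\}}\big)$, which proves the theorem. ∎
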